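# Proximal Point Method and the Vanishing Viscosity Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classical elliptic regularization adds to a degenerate problem a viscosity that tends to zero. Proximal elliptic regularization keeps the viscosity fixed and iterates. We study the second method for maximal monotone problems that need not be solvable in the energy space. We assume uniform monotonicity in a weaker norm and a lower bound for the pairing of the operator with its argument.

For equations whose operator is a bounded linear monotone operator plus a monotone operator that is continuous and bounded in the weaker norm, the proximal iterates converge in the mean in this norm if and only if the vanishing viscosity limit exists. The two limits coincide. Examples show that the mean cannot be dropped and that the equivalence can fail for inequalities. For these we prove a theorem on the interchange of limits.

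For convection-diffusion obstacle problems on polyhedra, with Dirichlet conditions and a strongly monotone effective reaction term, $N$ proximal steps with unstabilized linear finite elements converge in the mean in $L^2$, uniformly in the diffusion, if $N\to\infty$ and $Nh^2\to0$. This mesh condition is sharp. Under further regularity hypotheses the undiscretized method has the sharp order $N^{-1/4}$.

**Keywords:** proximal point algorithms, variational inequalities, elliptic regularization, vanishing viscosity, convection-diffusion problem, uniform convergence.

**AMS subject classification:** 47H05, 47J20, 47J25, 35B25, 35J70, 65K15, 65N30

## 1 Introduction

Throughout, $V$ is a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, identified with its dual. Our object is the variational inequality

$$\textit{find } u\in K,\ p\in\partial\varphi(u):\qquad (\mathcal Q(u)+p,v-u)\ge0\quad\forall\,v\in K,$$

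with a closed convex set $K$, a monotone operator $\mathcal Q$ and a convex functional $\varphi$. We write it as $0\in Au$, where $A=\mathcal Q+\partial\varphi+\mathcal N_K$ and $\mathcal N_K$ is the normal cone operator.

The elliptic regularization of LIONS [15] and OLEJNIK [19] solves

$$0\in\epsilon u_\epsilon+Au_\epsilon \tag{1}$$

and lets $\epsilon\to0$. For $V=H_0^1(\Omega)$ the added term is $-\epsilon\Delta u_\epsilon$. KAPLAN and TICHATSCHKE [13] proposed to use instead the proximal point method [16], [21],

$$0\in\chi_k(u^k-u^{k-1})+Au^k . \tag{2}$$

Here $\chi_k$ may stay away from zero, so all auxiliary problems have a common constant of ellipticity.

Their analysis assumes that $0\in Au$ is solvable in $V$. This typically fails for the problems to which (1) is applied. The solution of a transport problem, for instance, loses its boundary condition on the outflow boundary. The sequence (2) is then unbounded [21]. For the same reason, the convergence proved in [13] for the convection-diffusion problem concerns a fixed diffusion coefficient. We ask whether (2) nevertheless finds the vanishing viscosity limit, with the correct boundary conditions.

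Under Assumptions 1 and 2 below, our answers are as follows.

- A long run of (2) is close, in a weaker norm and in the mean, to $n$ steps with a small parameter. The error bound does not depend on the length of the run (Theorem 1). Hence the limits $k\to\infty$ and $\chi\to0$ can be interchanged whenever the limits in $\chi$ exist (Theorem 2).
- For equations with the structure of Assumption 3, the iterates (2) converge in the mean if and only if (1) converges, and the limits agree (Theorem 3).
- For the convection-diffusion obstacle problems of Subsection 4.2, the Galerkin version converges in the mean uniformly in the diffusion, without any regularity hypothesis on the solution (Theorem 4).

Earlier results on proximal iterations without a solution describe $u^k/k$ and $u^k-u^{k-1}$ [2], or the values of a convex objective [9]; see the survey [20]. Closest in spirit are the Tauberian theorem of ZILIOTTO [22] for normalized iterates of nonexpansive maps, and the theorem of JI et al. [11] that gradient descent and the regularization path have the same limiting direction for certain finite-dimensional convex risks. These results concern the escape to infinity. In our applications the escaping part is a boundary layer, and we have to identify the bounded part behind it.

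For linear convection-diffusion problems, (2) is a defect correction with artificial diffusion. Such schemes were studied by HEMKER [10] and by AXELSSON and LAYTON [1], with a viscosity tied to the mesh size. Proximal finite element methods for coercive non-symmetric inequalities are treated in [7].

Section 2 fixes the method and the hypotheses. Section 3 contains the abstract theory and two counterexamples, Section 4 the applications, and Section 5 a summary of what remains open.

## 2 Proximal elliptic regularization

Let $(Y,|\cdot|)$ be a Banach space and $\iota:V\to Y$ a bounded linear map, not necessarily injective. We omit $\iota$ inside $|\cdot|$.

**Assumption 1**

(1-i) $A$ is maximal monotone;

(1-ii) there is a convex function $\tau:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that
$$(p-q,u-v)\ge\tau(|u-v|)\qquad\forall\,p\in Au,\ q\in Av;$$

(1-iii) there is $\gamma>0$ such that $(p,u)\ge-\gamma$ for all $p\in Au$.

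Condition (1-ii) is a form of the "reserve of monotonicity" in [13]. Note that $\tau$ is invertible and $\tau(s)/s$ is nondecreasing. Condition (1-iii) replaces solvability. After a shift of the origin it holds for every solvable problem. The operators $A+\epsilon I$, $\epsilon\ge0$, satisfy Assumption 1 with the same $\tau$ and $\gamma$.

**Method:** *Choose $u^0\in V$ and $\chi_k>0$. For $k=1,2,\dots$ determine $u^k$ from (2).*

We put
$$\lambda_k=1/\chi_k,\qquad t_k=\sum_{i\le k}\lambda_i,\qquad \sigma_k=\sum_{i\le k}\lambda_i^2,\qquad d^k=u^k-u^{k-1}.$$

**Assumption 2** $\quad t_k\to\infty$ and $\lambda_k/t_k\to0$.

This holds whenever $0<\underline\chi\le\chi_k\le\bar\chi$. It implies $t_{k-1}/t_k\to1$ and $\sigma_k/t_k^2\to0$.

We say that $\{u^k\}$ *converges in the mean* to $u^*\in Y$ if
$$\frac1{t_N}\sum_{k=1}^N\lambda_k|u^k-u^*|\to0 .$$
In that case the averages $t_N^{-1}\sum_{k\le N}\lambda_k\iota u^k$ converge to $u^*$ in the norm of $Y$.

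**Remark 1** Suppose that (2) is solved with residuals of norm at most $\delta_k$, and put $S_N=\sum_{k\le N}\lambda_k\delta_k$. The deviations $x^k$ from the exact iterates satisfy $\|x^k\|\le S_k$ and $\sum_{k\le N}\lambda_k\tau(|x^k|)\le S_N^2$. So convergence in the mean is preserved if $S_N^2=o(t_N)$. ◇

## 3 Convergence analysis

Assumption 1 is in force in all lemmas and theorems of this section.

**Lemma 1**

(a) For $\epsilon,\eta>0$ and $k\ge0$,
$$\|u^k\|^2\le\|u^0\|^2+2\gamma t_k,\qquad \epsilon\|u_\epsilon\|^2\le\gamma,\qquad \epsilon\|u_\epsilon-u_\eta\|\le|\epsilon-\eta|\,\|u_\eta\|.$$

(b) If $0\in Az$, then $\sum_k\lambda_k\tau(|u^k-z|)\le\frac12\|u^0-z\|^2$.

**Proof.** We have $-d^k/\lambda_k\in Au^k$ and, for every $z$,
$$2(d^k,u^k-z)=\|u^k-z\|^2-\|u^{k-1}-z\|^2+\|d^k\|^2. \tag{3}$$
Together with (1-iii) and (1-ii), this gives the first estimate and (b). The other two follow from $-\epsilon u_\epsilon\in Au_\epsilon$, (1-iii) and monotonicity. □

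The next proof is the induction of KOBAYASHI [14] (see [20], Proposition 14). We apply it to squared distances and retain the terms $\|d^i\|^2$. Their sum turns out to grow like $\sqrt{\sigma_k}$, whereas (3) only gives the order $t_k$.

**Lemma 2** For all $k,l\ge0$,
$$\|u^k-u^l\|^2+\sum_{i\le\min(k,l)}\|d^i\|^2\le4\|u^0\|^2+4\gamma\sqrt{(t_k-t_l)^2+\sigma_k+\sigma_l}. \tag{4}$$

**Proof.** Denote the left side by $c_{k,l}$ and the square root by $b_{k,l}$. If $k=0$ or $l=0$, then (4) follows from Lemma 1(a).

Let $k,l\ge1$, $\alpha=\lambda_l/(\lambda_k+\lambda_l)$ and $\beta=1-\alpha$. Monotonicity gives $\lambda_l(d^k,u^k-u^l)+\lambda_k(d^l,u^l-u^k)\le0$. By (3),
$$\|u^k-u^l\|^2\le\alpha\big(\|u^{k-1}-u^l\|^2-\|d^k\|^2\big)+\beta\big(\|u^k-u^{l-1}\|^2-\|d^l\|^2\big).$$
Lowering $k$ by one decreases the sum in (4) by at most $\|d^k\|^2$, and likewise for $l$. Hence $c_{k,l}\le\alpha c_{k-1,l}+\beta c_{k,l-1}$.

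Since $\alpha\lambda_k=\beta\lambda_l$, we have $\alpha b_{k-1,l}^2+\beta b_{k,l-1}^2=b_{k,l}^2$. Therefore $\alpha b_{k-1,l}+\beta b_{k,l-1}\le b_{k,l}$, and induction on $k+l$ completes the proof. □

Let $\bar u(t)=u^k$ for $t\in(t_{k-1},t_k]$. By
$$v_\mu^j=(I+\mu A)^{-j}0$$
we denote the iterates with the constant parameter $\chi=1/\mu$ and starting point $0$. In particular, $v_\mu^1=u_{1/\mu}$.

**Theorem 1** Let $0<T\le t_N$, $n\in\mathbb N$ and $\mu=T/n$. If $\mu^2\ge2\sigma_N$ and $\gamma\mu\ge\|u^0\|^2$, then
$$\frac1T\int_0^T\big|\bar u(t)-v_\mu^{\lceil t/\mu\rceil}\big|\,dt\le\omega_n:=\tau^{-1}\big(20\gamma\,n^{-1/4}\big).$$

**Proof.** Put $\bar v(t)=v_\mu^{\lceil t/\mu\rceil}$ and $e^j=v^j_\mu-v^{j-1}_\mu$. As in [18], we also use the piecewise linear interpolants $u(t)$ and $v(t)$. Lemma 2 gives
$$\sum_{k\le N}\|d^k\|^2\le8\gamma\mu,\qquad \sum_{j\le n}\|e^j\|^2\le6\gamma\mu\sqrt n .$$
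Since $\lambda_k\le\mu$ for $k\le N$, the point $u(t)$ is a convex combination of iterates whose times are within $\mu$ of $t$. Thus (4) also gives
$$\|u(t)-u(s)\|^2\le20\gamma\mu\qquad\text{for } s,t\in[0,T],\ |t-s|\le\mu. \tag{5}$$

We have $-u'\in A\bar u$, $-v'\in A\bar v$, $(u',\bar u-u)\ge0$ and $(v',\bar v-v)\ge0$. Consequently
$$\tau(|\bar u-\bar v|)\le-(u'-v',\bar u-\bar v)\le-\tfrac12\tfrac{d}{dt}\|u-v\|^2+(u',\bar v-v)+(v',\bar u-u). \tag{6}$$
On $I_j=((j-1)\mu,j\mu]$ we have $\bar v-v=(j-t/\mu)e^j$. Integration by parts and (5) yield
$$\int_{I_j}(u',\bar v-v)\,dt=\frac1\mu\int_{I_j}\big(u(t)-u((j-1)\mu),e^j\big)dt\le\sqrt{20\gamma\mu}\,\|e^j\|.$$
Moreover,
$$\int_0^T(v',\bar u-u)\,dt\le\Big(\frac1\mu\sum_{j\le n}\|e^j\|^2\Big)^{1/2}\Big(\sum_{k\le N}\lambda_k\|d^k\|^2\Big)^{1/2}\le\sqrt{48}\,\gamma\mu\,n^{1/4}.$$
So the integral of (6) over $(0,T)$ is at most
$$\gamma\mu\big(\tfrac12+\sqrt{120}\,n^{3/4}+\sqrt{48}\,n^{1/4}\big)\le20\gamma Tn^{-1/4}.$$
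Jensen's inequality finishes the proof. □

**Theorem 2** Consider parameter sequences satisfying Assumption 2.

(i) Convergence in the mean, and the limit, depend neither on $u^0$ nor on $\{\chi_k\}$.

(ii) Suppose that $w^j=\lim_{\mu\to\infty}\iota v_\mu^j$ exists in $Y$ for every $j$. Then there is $u^*\in Y$ with $\frac1n\sum_{j\le n}|w^j-u^*|\to0$, and $\{u^k\}$ converges in the mean to $u^*$.

**Proof.** In $L^1(0,1;Y)$ consider $U_T(s)=\iota\bar u(sT)$ and $Z_{T,n}(s)=\iota v_{T/n}^{\lceil ns\rceil}$. Since $t_{k-1}/t_k\to1$, convergence in the mean to $u^*$ is equivalent to $U_T\to u^*$ as $T\to\infty$.

For fixed $n$ and large $T$, Theorem 1 applies with the least $N$ such that $t_N\ge T$. Hence
$$\limsup_{T\to\infty}\|U_T-Z_{T,n}\|_{L^1}\le\omega_n .$$
As $Z_{T,n}$ does not depend on $u^0$ or $\{\chi_k\}$, and $\omega_n\to0$, this proves (i).

In case (ii), $Z_{T,n}$ tends to $W_n(s)=w^{\lceil ns\rceil}$. Thus $U_T$ is a Cauchy family, and its limit $U$ satisfies $\|U-W_n\|_{L^1}\le\omega_n$. From $U_{\theta T}(s)=U_T(\theta s)$ we obtain $\int_0^\theta U\,ds=\theta\int_0^1U\,ds$ for every $\theta\in(0,1)$. So $U$ is a constant $u^*$. □

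For a large class of equations, the existence of the first limit $w^1$ is already sufficient.

**Assumption 3** $\quad A=\Lambda+\iota^*\mathcal A\iota$, where $\Lambda:V\to V$ is bounded, linear and monotone, and $\mathcal A:Y\to Y'$ is monotone, continuous and bounded on bounded sets.

Fix positive numbers $\eta_i\to0$. Let $\mathcal Z$ consist of all sequences $\{z_i\}\subset V$ with the following property. For every $\delta>0$ there are finitely many $a_l\in\mathbb R$ and $s_l>0$, independent of $i$, such that
$$\limsup_{i\to\infty}\sqrt{\eta_i}\,\|z_i-\tilde z_i\|\le\delta,\qquad \tilde z_i=\sum_{l\ge1}a_lu_{s_l\eta_i}. \tag{7}$$
By Lemma 1(a), $\sqrt{\eta_i}\|z_i\|$ is then bounded. Hence $\mathcal Z$ is stable under multiplication by convergent scalar sequences. It also contains the zero sequence.

**Lemma 3** Let Assumption 3 hold, and let $|u_\epsilon-u^*|\to0$ as $\epsilon\to0$. If $\{z_i\}\in\mathcal Z$ and $\eta_i(v_i-z_i)+Av_i=0$, then $\{v_i\}\in\mathcal Z$ and $|v_i-u^*|\to0$.

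**Proof.** Fix $\delta$. By the last estimate of Lemma 1(a), we may assume in (7) that all $s_l\ne1$. Put
$$a_l'=\frac{a_l}{1-s_l},\qquad s_0=1,\qquad a_0'=1-\sum_{l\ge1}a_l',\qquad \tilde v_i=\sum_{l\ge0}a_l'u_{s_l\eta_i}.$$
The coefficients $a_l'$ add up to one. Therefore $\iota\tilde v_i\to u^*$, and
$$r_i=\mathcal A\iota\tilde v_i-\sum_{l\ge0}a_l'\mathcal A\iota u_{s_l\eta_i}\to0\quad\text{in }Y'.$$
Since $\Lambda$ is linear and $Au_{s\eta}=-s\eta u_{s\eta}$, we get $\eta_i(\tilde v_i-\tilde z_i)+A\tilde v_i=\iota^*r_i$.

Subtract this from the equation for $v_i$ and multiply by $x_i=v_i-\tilde v_i$. This gives
$$\eta_i\|x_i\|^2+2\tau(|x_i|)\le\eta_i\|z_i-\tilde z_i\|^2+2\|r_i\|_{Y'}|x_i|.$$
Because $|x_i|\le1+\tau(|x_i|)/\tau(1)$, the upper limit of the left side is at most $\delta^2$. As $\delta$ is arbitrary, both assertions follow. □

Let $u^k_\epsilon$ denote the iterates (2) for the perturbed operator $A+\epsilon I$, with $u^0$ and $\{\chi_k\}$ independent of $\epsilon$.

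**Theorem 3** Let Assumptions 2 and 3 hold, and let $u^*\in Y$. The following statements are equivalent:

(a) $|u_\epsilon-u^*|\to0$ as $\epsilon\to0$;

(b) $\{u^k\}$ converges in the mean to $u^*$;

(c) with $u_\epsilon:=u^*$ for $\epsilon=0$,
$$\lim_{N\to\infty}\ \sup_{0\le\epsilon\le1}\ \frac1{t_N}\sum_{k=1}^N\lambda_k|u_\epsilon^k-u_\epsilon|=0.$$

**Proof.** (c) ⇒ (b) is trivial.

(a) ⇒ (c). Otherwise there are $N_i\to\infty$ and a convergent sequence $\{\epsilon_i\}$ along which the mean error stays above some $c>0$. If $\lim\epsilon_i>0$, this contradicts Lemma 1(b) for $A+\epsilon_iI$ and Jensen's inequality. So $\epsilon_i\to0$, and $|u_{\epsilon_i}-u^*|\to0$.

Choose $n$ with $\omega_n<c$, and put $\mu_i=t_{N_i}/n$. The points $v_i^j=(I+\mu_i(A+\epsilon_iI))^{-j}0$ satisfy
$$\eta_i(v_i^j-\theta_iv_i^{j-1})+Av_i^j=0,\qquad \eta_i=\epsilon_i+\frac1{\mu_i}\to0,\qquad \theta_i=\frac1{1+\epsilon_i\mu_i}.$$
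Pass to a subsequence along which $\theta_i$ converges. Lemma 3 and induction on $j$ give $|v_i^j-u^*|\to0$ for $j=1,\dots,n$. By Theorem 1 for $A+\epsilon_iI$, the upper limit of the mean error is at most $\omega_n$, a contradiction.

(b) ⇒ (a). By Theorem 2(i) we may take $\chi_k=1$ and $u^0=0$. For $0<\epsilon<1$ put $\pi_k=\epsilon(1-\epsilon)^{k-1}$ and $\tilde v=\sum_{k\ge1}\pi_ku^k$. Cesàro convergence implies Abel convergence, so $\sum\pi_k|u^k-u^*|\to0$ as $\epsilon\to0$. In particular, $\iota\tilde v\to u^*$. Summation by parts, with $Au^k=-d^k$ and (3), gives
$$\sum\pi_kAu^k=-\epsilon\tilde v,\qquad \sum\pi_k(Au^k,u^k)\le0. \tag{8}$$

Let $H(y)=\langle\mathcal Ay-\mathcal A0,y\rangle\ge0$. By (8) and the monotonicity of $\Lambda$, the sums $\sum\pi_kH(\iota u^k)$ remain bounded as $\epsilon\to0$.

Now use $\langle\mathcal Ay-\mathcal Ax,y-x\rangle\ge0$ for all $x$ with $|x|=1/\delta$. This gives
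$$\|\mathcal Ay-\mathcal A0\|_{Y'}\le\delta H(y)+C_\delta(1+|y|).$$
Together with the continuity of $\mathcal A$ at $u^*$, it follows that
$$\|\mathcal Ay-\mathcal Au^*\|_{Y'}\le\delta+\delta H(y)+C_\delta'|y-u^*|\qquad\forall\,y\in Y.$$
Hence $r=\mathcal A\iota\tilde v-\sum\pi_k\mathcal A\iota u^k$ tends to zero in $Y'$.

By (8), $\epsilon\tilde v+A\tilde v=\iota^*r$. Comparison with (1) yields $\tau(|\tilde v-u_\epsilon|)\le\|r\|_{Y'}|\tilde v-u_\epsilon|$. Thus $|\tilde v-u_\epsilon|\to0$. □

The next two examples show that Theorem 3 has the right form. In both, $\chi_k=1$ and $u^0=0$.

**Example 1** *There is a linear equation satisfying Assumptions 1 and 3 for which (a) holds and $\sup_k|u^k|=\infty$.* We adapt Fejér's construction of a divergent Fourier series.

Given $a_1,\dots,a_p\in\mathbb C$ with positive real parts, let $c$ be the vector with entries $c_j=\sqrt{2\operatorname{Re}a_j}$. Let $M$ be lower triangular, with $M_{jj}=a_j$ and $M_{ij}=c_ic_j$ for $i>j$. Then $M+M^*=cc^*$, and forward substitution gives
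$$1-c^*(z+M)^{-1}c=B(z):=\prod_j\frac{z-\bar a_j}{z+a_j}.$$
Thus $B(z)/z$ is the Laplace transform of $s_B(t)=1-\int_0^tc^*e^{-rM}c\,dr$.

We claim that the functions $s_B$ have no common bound $S$. By Carathéodory's theorem ([8], Theorem I.2.1), every holomorphic $F$ with $|F|\le1$ on the right half-plane is a locally uniform limit of unimodular multiples of such products $B$. By weak* compactness, $F(z)/z$ would then be the transform of a function bounded by $S$. But
$$F(z)=\frac14\sum_{j=1}^m\frac{e^{-(m-j)z}-e^{-(m+j)z}}j$$
satisfies $|F|\le1$, because the partial sums of $\sum j^{-1}\sin j\xi$ are bounded by $2$. The inverse transform of $F(z)/z$ equals $\frac14\sum_{j\le m}j^{-1}$ near $t=m$. This proves the claim.

The proximal iterates for $x\mapsto Mx-c$ are $x^k=\sum_{j=1}^k(I+M)^{-j}c$. If $(M,c)$ is replaced by $(tM/k,\sqrt{t/k}\,c)$, then $c^*x^k\to1-s_B(t)$ as $k\to\infty$. So for each $l$ there are $M_l,c_l$ of the above form, of norm at most one, with $\sup_k|c_l^*x^k|\ge4^l$.

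Let $V$ be the Hilbert sum of the corresponding spaces, regarded as a real space, and put
$$Au=(M_lu_l-2^{-l}c_l)_l,\qquad \iota u=(c_l^*u_l)_l\in Y=\ell^2.$$
Assumptions 1 and 3 hold with $\tau(s)=s^2/2$ and constant $\mathcal A$. The components $2^{-l}(1-B_l(\epsilon))$ of $\iota u_\epsilon$ converge and are bounded by $2^{1-l}$, so (a) holds. On the other hand, $\sup_k|u^k|\ge2^l$ for every $l$. ◇

**Example 2** *For variational inequalities satisfying Assumption 1, (a) does not imply (b).*

Let $V=\ell^2\times\ell^2$, $u=(x,y)$, $\iota u=y_1\in\mathbb R$ and $\varphi=0$. With the convention $x_0=1$, put
$$\mathcal Q(u)=(x_i-x_{i-1},\ y_i-y_{i+1})_{i\ge1},\qquad K=\{u:\ y_i\ge(Dx)_i:=2x_{2i}-x_i-x_{3i}\ \ \forall i\}.$$
Assumption 1 holds with $\tau(s)=s^2/2$ and $\gamma=1/2$. The convex sequence $x_i=(1+\epsilon)^{-i}$ satisfies $Dx\le0$. Hence $u_\epsilon=(x,0)$ and $\iota u_\epsilon=0$.

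With multipliers $0\le\nu^k\in\ell^2$, the iteration reads
$$2x_i^k=x_i^{k-1}+x_{i-1}^k-(D^*\nu^k)_i,\qquad 2y_i^k=y_i^{k-1}+y_{i+1}^k+\nu_i^k.$$
Thus $y_i^k=\sum_{m\ge0}2^{-m-1}(y^{k-1}+\nu^k)_{i+m}\ge0$. In other words, the masses $\nu_i^k$ make independent geometric jumps of mean one to the left, and $y_1^k$ is the mass that leaves the sites $i\ge1$ in step $k$.

Suppose that $\sum_{k\le N}y_1^k=o(N)$. For large $N$, at least half of any mass located at sites $i\le2N$ at a step $k\le N$ has left by step $5N$. Therefore
$$\sum_{k\le N}\sum_{i\le2N}\nu_i^k=o(N),\qquad \sum_{i\le2N}y_i^N=o(N). \tag{9}$$
Without multipliers, $x_i^N$ would be the probability that $N$ such jumps add up to at least $i$. The recursion for $x$ transports perturbations only to the right and is nonexpansive in $\ell^1$. Also, $\sum_{i\le2N}|(D^*\nu)_i|\le4\sum_{i\le2N}\nu_i$. So (9) and the law of large numbers give
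$$\sum_{i\le2N}|x_i^N-1_{\{i\le N\}}|=o(N).$$
It follows that $\sum_{N/3<i\le N/2}(Dx^N)_i=N/6+o(N)$. Since $u^N\in K$, this contradicts (9). ◇

## 4 Applications

### 4.1 Degenerate elliptic equations and symmetric systems

Let $\Omega\subset\mathbb R^n$ be any bounded open set, and let $V=H_0^1(\Omega)^m$ with the norm $\|\nabla v\|_{L^2}$. Consider
$$-\operatorname{div}(a\nabla u)+\sum_iB_i\partial_iu+Cu=f,\qquad f\in L^2(\Omega)^m.$$
Here $a$ is bounded, measurable and positive semidefinite, the matrices $B_i\in W^{1,\infty}$ are symmetric, $C\in L^\infty$, and $C+C^T-\sum\partial_iB_i\ge2\kappa I$ with $\kappa>0$.

**Corollary 1** Under Assumption 2, the proximal iterates converge in the mean in $L^2$ if and only if $u_\epsilon$ converges in $L^2$, and the limits agree. If $u_\epsilon$ converges weakly in $L^2$, then the averages of the iterates converge weakly to the same limit.

**Proof.** Apply Theorem 3 with $Y=L^2$, $\mathcal A\equiv-f$ and $\tau(s)=\kappa s^2$. For the second assertion take $Y=\mathbb R^2$, $\iota u=(\int f\cdot u,\int g\cdot u)$ with arbitrary $g\in L^2$, and $\mathcal A\equiv(-1,0)$. □

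Thus the convergence theorems for (1) in [19] (equations with nonnegative characteristic form) and [4] (symmetric systems) carry over to the proximal method, as far as they concern this class. The boundary conditions selected by the viscosity need not be known.

Theorem 3 applies in the same way to $\partial_tu-\operatorname{div}_xa(t,x,\nabla_xu)=f$ on a cylinder $(0,1)\times\Omega$, if $a$ is a strongly monotone Carathéodory field of linear growth. One takes for $V$ the space $H_0^1$ of the cylinder, $\Lambda=\partial_t$ and $Y=L^2(0,1;H_0^1(\Omega))$.

### 4.2 Convection-diffusion problem with an obstacle

#### Formulation and properties of the problem

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polyhedron with boundary $\Gamma$ and outer normal $\nu$. The boundary consists of finitely many relatively open faces $\Gamma_i$, lying in hyperplanes $H_i$ with normals $\nu_i$, and of a skeleton $\Sigma$ of codimension two.

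We take $V=H_0^1(\Omega)$ with the norm $\|\nabla v\|_{L^2}$, and $Y=L^2(\Omega)$ with scalar product $\langle\cdot,\cdot\rangle$. Put
$$Pu=b\cdot\nabla u+g(x,u)=\Lambda u+G(u),\qquad \Lambda u=b\cdot\nabla u+\tfrac12(\operatorname{div}b)u .$$
We assume that

- $b$ is Lipschitz continuous;
- $g$ is measurable in $x$ and uniformly Lipschitz in $u$, with $g(\cdot,0)\in L^2$;
- $G(x,s)=g(x,s)-\frac12(\operatorname{div}b)s$ is strongly monotone in $s$, with a constant $\kappa>0$;
- $K=\{v\in V:v\ge\psi\}$, where $\psi$ is Lipschitz and $\psi\le0$ on $\Gamma$.

The case $K=V$ is included by omitting everything that refers to $\psi$. For $0<\epsilon\le1$ the problem is
$$u_\epsilon\in K:\qquad\epsilon(u_\epsilon,v-u_\epsilon)+\langle Pu_\epsilon,v-u_\epsilon\rangle\ge0\quad\forall\,v\in K. \tag{10}$$

Let $\Gamma_\pm=\{x\in\Gamma\setminus\Sigma:\pm b\cdot\nu>0\}$. Let $\mathcal D$ be the space of Lipschitz functions on $\bar\Omega$ whose restriction to $\Gamma$ has compact support in $\Gamma_+$. Denote by $W_-$ the closure of $\mathcal D$ in the graph space $W=\{v\in L^2:\Lambda v\in L^2\}$.

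The next lemma belongs to the classical theory of first order problems [3], [6], [17]. We prove the version needed here.

**Lemma 4** There is a unique $u^*\in W_-$ with
$$u^*\ge\psi,\qquad Pu^*\ge0,\qquad(u^*-\psi)Pu^*=0$$
(with $Pu^*=0$ if $K=V$). It is the limit in $W$ of functions $v\in\mathcal D$ with $v\ge\psi$.

**Proof.** *Step 1: $\Lambda$ with domain $W_-$ is maximal monotone in $L^2$.* Monotonicity follows from $\langle\Lambda v,v\rangle=\frac12\int_\Gamma b\cdot\nu\,v^2\ge0$ on $\mathcal D$.

For Lipschitz functions $z$ vanishing on $\Gamma\setminus\Gamma_-$, we have $\langle z-\Lambda z,z\rangle\ge|z|^2$. Given $f\in L^2$, the Hahn-Banach theorem therefore provides $u\in L^2$ with $\langle u,z-\Lambda z\rangle=\langle f,z\rangle$ for all such $z$. So $u+\Lambda u=f$, and near each point of $\Gamma_-$ the extension of $u$ by zero satisfies $b\cdot\nabla u\in L^2$. We must show that $u\in W_-$.

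We use Friedrichs' lemma [6]: for Lipschitz $b$ and $v\in L^2$, the commutator of $b\cdot\nabla$ with a mollifier, applied to $v$, tends to zero in $L^2_{loc}$. It implies the chain rule for $b\cdot\nabla$. After truncation we may thus assume that $u$ is bounded.

Let $\zeta(s)=\min\{1,(s-1)^+\}$ and
$$\eta_\delta(x)=\zeta\Big(\frac{\operatorname{dist}(x,\Sigma)}\delta\Big)\prod_i\zeta\Big(\frac{\operatorname{dist}(x,H_i)}{\delta^2}+\frac{|b(x)\cdot\nu_i|}\delta\Big).$$
This function vanishes near $\Gamma\setminus(\Gamma_+\cup\Gamma_-)$ and tends to $1$ almost everywhere. The derivative $b\cdot\nabla\eta_\delta$ is $O(1/\delta)$ and is supported on a set of measure $O(\delta^2)$. Hence $\eta_\delta u\to u$ weakly in $W$, and it suffices to show that $\eta_\delta u\in W_-$.

Split $\eta_\delta u$ by a partition of unity and mollify the pieces. Near $\Gamma_+$ use a kernel that samples only the inner side of the face. Near $\Gamma_-$ apply to the zero extension a kernel shifted to the outer side. The resulting functions lie in $\mathcal D$ and converge in $W$ by Friedrichs' lemma.

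*Step 2: penalization.* A maximal monotone operator plus a Lipschitz, strongly monotone one is surjective [5]. This settles the case $K=V$. It also gives $u_m\in W_-$ with $Pu_m=mr_m$, where $r_m=(\psi-u_m)^+$.

For $u\in\mathcal D$ the function $r=(\psi-u)^+$ lies in $\mathcal D$, so $\langle\Lambda(u-\psi),r\rangle=-\langle\Lambda r,r\rangle\le0$. This inequality extends to $u\in W_-$ and yields $m|r_m|\le|P\psi|$. Consequently
$$\kappa|u_m-u_l|^2\le\langle mr_m-lr_l,u_m-u_l\rangle\le(m+l)\langle r_m,r_l\rangle\le\Big(\frac1m+\frac1l\Big)|P\psi|^2.$$
So $u_m$ converges in $L^2$ and weakly in $W_-$. Its limit satisfies the stated conditions, because $Pu_m\ge0$ and $\langle Pu_m,u_m-\psi\rangle\le0$. Uniqueness follows from strong monotonicity.

Finally, if $v_j\in\mathcal D$ tends to $u^*$ in $W$, then $\max\{v_j,\psi\}\in\mathcal D$ tends to $u^*$ weakly in $W$. Suitable convex combinations converge strongly. □

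We put $u_\epsilon=u^*$ for $\epsilon=0$. A Lipschitz function $\theta:\bar\Omega\to[0,1]$ is called a *weight for $v$ with constant* $\kappa'>0$ if
$$\theta v=0\ \text{ on }\Gamma,\qquad\kappa\theta-\tfrac12b\cdot\nabla\theta\ge\kappa'\ \text{ a.e. in }\Omega.$$

**Lemma 5** Every $v\in\mathcal D$ has a weight with constant $\kappa$.

**Proof.** Let $F_i\subset\Gamma_i$ be the nonempty compact pieces of the support of $v|_\Gamma$. Choose $r,\beta>0$ so that, within distance $r$ of $F_i$, the domain lies on the inner side of $H_i$ and $b\cdot\nu_i\ge\beta$. Put
$$\theta_i=\big(\operatorname{dist}(\cdot,F_i)+M\operatorname{dist}(\cdot,H_i)\big)/r.$$
Where $\theta_i<1$, we have $-b\cdot\nabla\theta_i\ge(M\beta-\|b\|_\infty)/r$, which is at least $2\kappa$ for large $M$. Take $\theta=\min\{1,\min_i\theta_i\}$. □

#### Application of the method

Consider a shape-regular family of simplicial meshes, with mesh size $h$ and nodal interpolation $I_h$. Let $K_h$ consist of the continuous piecewise linear functions in $V$ that are not below $\psi$ at the vertices. The value $h=0$ stands for $K_h=K$ and $I_h=I$.

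Fix $u^0\in V$ and $0<\underline\chi\le\chi_k\le\bar\chi$. For $0\le\epsilon\le1$ the iterates $u^k=u^k_{\epsilon,h}\in K_h$ are defined by
$$\chi_k(u^k-u^{k-1},v-u^k)+\epsilon(u^k,v-u^k)+\langle Pu^k,v-u^k\rangle\ge0\quad\forall\,v\in K_h. \tag{11}$$

The functions $z_h=I_h\psi^+\in K_h$ are uniformly Lipschitz ($z_h=0$ if $K=V$). For $u\in K_h$ we have
$$\epsilon(u,u-z_h)+\langle Pu,u-z_h\rangle\ge\tfrac\epsilon2\|u\|^2-\gamma,$$
with $\gamma$ independent of $\epsilon$ and $h$. After shifting the origin to $z_h$, Assumption 1 therefore holds with $\tau(s)=\kappa s^2$. From (3) and Lemma 2 we obtain, uniformly in $\epsilon$ and $h$,
$$\max_{k\le N}\|u^k\|^2+\epsilon\sum_{k\le N}\|u^k\|^2\le CN,\qquad\sum_{k\le N}\|d^k\|^2\le C\sqrt N,\qquad\epsilon\|u_\epsilon\|^2\le C. \tag{12}$$

The next proof uses weighted test functions and superapproximation, as in [12]. The bound on $d^k$ in (12) is what controls the commutator of the weight with the proximal term.

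**Lemma 6** Let $v\ge\psi$ be Lipschitz and have a weight with constant $\kappa'$. Put
$$R(v)=|Pv-Pu^*|^2+|Pu^*|\,|v-u^*|,\qquad\Theta=N^{-1/2}+\epsilon+Nh^2.$$
Then
$$\frac1N\sum_{k=1}^N|u^k-v|^2\le C_0R(v)+C(\Theta+\Theta^{1/2}),$$
and the term $\Theta^{1/2}$ is absent if $h=0$. Moreover, $|u_\epsilon-v|^2\le C_0R(v)+C\epsilon$ for $\epsilon>0$. The constant $C_0$ depends only on $\kappa'$ and $\bar\chi/\underline\chi$, and $C$ is independent of $N,\epsilon,h$.

**Proof.** Write $u=u^k$, $w=u-v$ and $z=I_h(\theta w)=\theta w+\rho$. Then $u-z\in K_h$, because its nodal values are those of $(1-\theta)u+\theta v$. So (11) gives
$$\chi_k(d^k,z)+\epsilon(u,z)+\langle Pu,z\rangle\le0. \tag{13}$$

For $h=0$ we have $\rho=0$. For $h>0$, choose a point $x_S$ in each simplex $S$ and write
$$\theta w=\theta(x_S)u+(\theta-\theta(x_S))u-\theta v.$$
The first term is interpolated exactly. By the inverse inequality, the remainder has Lipschitz constant at most $C(1+\|u\|_{L^\infty(S)})$ on $S$. Summing over the simplices, we get $\|\rho\|\le C(1+|w|)$ and $|\rho|\le Ch(1+|w|)$.

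Put $\beta_k=\|d^k\|+(\epsilon+h)\|u^k\|+h$. The terms in (13) that contain $\rho$ are then bounded in modulus by $C\beta_k(1+|w|)$.

With $E_k=\int_\Omega\theta\,|\nabla(u^k-v)|^2dx$, the remaining terms satisfy
$$\begin{aligned}
(d^k,\theta w)&\ge\tfrac12(E_k-E_{k-1})-C\|d^k\|\,|w|,\\
(u,\theta w)&\ge-C-C\|u\|\,|w|,\\
\langle Pu-Pv,\theta w\rangle&\ge\int_\Omega(\kappa\theta-\tfrac12b\cdot\nabla\theta)w^2dx\ge\kappa'|w|^2,\\
\langle Pv,\theta w\rangle&\ge-|Pv-Pu^*|\,|w|-|Pu^*|\,|v-u^*|-Ch.
\end{aligned}$$
The third line has no boundary term, because $\theta w^2=0$ on $\Gamma$. The fourth uses $Pu^*(u-u^*)=Pu^*(u-\psi)$, $Pu^*\ge0$ and $u\ge\psi-Ch$.

By Young's inequality,
$$\frac{\kappa'}2|u^k-v|^2\le\frac{\chi_k}2(E_{k-1}-E_k)+\Big(1+\frac1{\kappa'}\Big)R(v)+C\big(\epsilon+\beta_k^2+\beta_k1_{\{h>0\}}\big).$$
Divide by $\chi_k$ and sum over $k$. By (12), $\frac1N\sum\beta_k^2\le C\Theta$, and the first assertion follows.

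The same computation for (10), with $h=0$ and without the proximal term, proves the second. □

**Theorem 4**

(i) If $N\to\infty$ and $Nh^2\to0$, then
$$\sup_{0\le\epsilon\le1}\ \frac1N\sum_{k=1}^N|u^k_{\epsilon,h}-u_\epsilon|^2\to0. \tag{14}$$

(ii) Let $\Omega=(0,1)$, $Pu=u'+u-1$, $K=V$, $u^0=0$ and $\chi_k=\chi$, and let the meshes be uniform. If $N\to\infty$, $h\to0$ and $\liminf Nh^2>0$, then (14) fails.

**Proof.** (i) It suffices to consider sequences along which $\epsilon\to\epsilon_0$.

Let $\epsilon_0=0$. By Lemmas 4 and 5, we can apply Lemma 6 with $\kappa'=\kappa$ and with $R(v)$ and $|v-u^*|$ arbitrarily small. Hence $u_\epsilon\to u^*$ and $\frac1N\sum|u^k-u^*|^2\to0$.

Let $\epsilon_0>0$. The solutions $u_{\epsilon,h}$ of (10) on $K_h$ are bounded in $V$, and Lemma 1(b) gives $\frac1N\sum|u^k-u_{\epsilon,h}|^2\le C/N$. Their weak limit points lie in $K$. Lipschitz functions $v$ are dense in $K$, and for them $I_hv\in K_h$ tends to $v$ in $V$. Passing to the limit in the inequality, with the help of Rellich's theorem, we find $u_{\epsilon,h}\to u_{\epsilon_0}$ in $L^2$. Likewise $u_\epsilon\to u_{\epsilon_0}$.

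(ii) Let $\epsilon=0$, $h=1/m$ and $x_i=ih$. Here $u^*=1-e^{-x}$. Choose $\zeta\in C_c^\infty((0,1]\times(0,1))$ with $\int\zeta(1,s)ds\ne0$. Test step $k$ with the finite element function $z^k\in V$ whose nodal values are
$$z_i^k=(1-(-1)^{m-i})\,\zeta(x_i,k/N).$$
Summation by parts in $k$ gives
$$\frac hN\sum_{k,i}u^k(x_i)R_i^k=\frac hN\sum_{k,i}z_i^k .$$
Here, with $y=z^k-z^{k+1}$,
$$R_i^k=\chi\frac{2y_i-y_{i-1}-y_{i+1}}{h^2}-\frac{z^k_{i+1}-z^k_{i-1}}{2h}+\frac{z^k_{i-1}+4z^k_i+z^k_{i+1}}6 .$$
Since $1/(Nh^2)$ is bounded, we have uniformly
$$R_i^k=(\zeta-\zeta_x)(x_i,k/N)+o(1)+(-1)^iS_i^k,\qquad S_i^k=O(1),\quad S^k_{i+1}-S^k_i=O(h).$$

If (14) held, we could replace $u^k(x_i)$ by $u^*(x_i)$ in the limit, and the alternating terms would cancel. This gives $\iint u^*(\zeta-\zeta_x)=\iint\zeta$, that is, $u^*(1)\int\zeta(1,s)ds=0$. This is a contradiction. □

In Theorem 4 one mesh serves for the whole run. The method of [13] changes the mesh in every step and requires $\sum h_k<\infty$. On nested meshes it also converges uniformly.

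**Corollary 2** Let $\Omega$ be convex, $K=V$ and $u^0=0$. Suppose that step $k$ of (11) is performed on a mesh of size $h_k$, that the meshes are nested, and that $\frac1N\sum_{k\le N}kh_k\to0$ (as is the case if $\sum h_k<\infty$). Then the resulting iterates $x^k$ satisfy (14).

**Proof.** Let $u^k$ be the iterates for $h=0$, and put $e^k=x^k-u^k$. Both $|Pu^k|$ and $|Px^k|$ are $O(\sqrt k)$. The equation for $u^k$ shows that $\epsilon\Delta u^k$ is a convex combination of $\epsilon\Delta u^{k-1}$ and $Pu^k$. Hence $\chi_k\Delta d^k=Pu^k-\epsilon\Delta u^k$ is $O(\sqrt k)$ in $L^2$.

Let $\Pi_k$ be the Ritz projection and $q^k=u^k-\Pi_ku^k$. The Aubin-Nitsche estimate gives $|q^k|\le Ch_k\|u^k\|\le Ch_k\sqrt k$. Since the meshes are nested, $(x^k-x^{k-1},q^k)=0$. Testing the difference of the two equations with $\Pi_ke^k=e^k+q^k$ therefore yields
$$\frac{\chi_k}2\big(\|e^k\|^2-\|e^{k-1}\|^2\big)+\kappa|e^k|^2\le\big(\chi_k|\Delta d^k|+|Px^k|+|Pu^k|\big)|q^k|\le Ckh_k .$$
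Divide by $\chi_k$, sum over $k$, and apply Theorem 4(i) with $h=0$. □

#### Rate of convergence

**Theorem 5** Let $h=0$, and suppose that $u^*$ is Lipschitz and has a weight.

(i) The supremum in (14) is at most $CN^{-1/2}$.

(ii) Suppose in addition that $K=V$, $\epsilon=0$, $\chi_k=1/\lambda$ is constant, and $\gamma_*=\frac12\int_\Gamma b\cdot\nu\,(u^*)^2>0$. Then $\|u^k\|^2/k\to2\lambda\gamma_*$, and there is $c>0$ such that
$$|u^k-u^*|\ge c\,k^{-1/4}\quad\text{for all large }k.$$

A weight exists if $u^*\in\mathcal D$, by Lemma 5. It also exists if $\Omega$ is convex and $b$ is constant and parallel to no face. In that case take a small multiple of the minimum of $\operatorname{dist}(\cdot,H_i)$ over the outflow faces.

**Proof.** (i) For $\epsilon\le N^{-1/2}$ use Lemma 6 with $v=u^*$. For $\epsilon>N^{-1/2}$, Lemma 1(b) and (12) give the bound $C/(\epsilon N)$.

(ii) Testing (11) with $u^k$ and summing, we get
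$$\|u^m\|^2-\|u^0\|^2+\sum_{k\le m}\|d^k\|^2=-2\lambda\sum_{k\le m}\langle G(u^k),u^k\rangle .$$
Now $\langle G(u^*),u^*\rangle=-\langle\Lambda u^*,u^*\rangle=-\gamma_*$. So (i) and (12) give $\|u^m\|^2/m\to2\lambda\gamma_*$.

For $x^j=u^{j+m}-u^j$ we have
$$\|x^{j-1}\|^2-\|x^j\|^2=\|d^{j+m}-d^j\|^2+2\lambda\langle G(u^{j+m})-G(u^j),x^j\rangle .$$
Summing over $j\le k$ and using (i) and (12) again, we obtain
$$\|x^k\|^2\ge\|u^m-u^0\|^2-C_1\sqrt{k+m}.$$
Take $m=\lceil2C_1\sqrt k/(\lambda\gamma_*)\rceil$. Then $\|x^k\|^2\ge\lambda\gamma_*m$ for large $k$.

The resolvent is nonexpansive, so $\|d^j\|$ is nonincreasing and $\|x^k\|\le m\|d^k\|$. Hence $\|d^k\|^2\ge\lambda\gamma_*/m\ge c\,k^{-1/2}$.

Finally, for all $z\in V$,
$$(d^k,z)=\lambda\langle u^k-u^*,\Lambda z\rangle-\lambda\langle G(u^k)-G(u^*),z\rangle .$$
This shows that $\|d^k\|\le C|u^k-u^*|$. □

## 5 Conclusion

For the equations covered by Theorem 3, iteration with a fixed viscosity, followed by averaging, is an exact substitute for letting the viscosity tend to zero. No solution in the energy space is needed. For general variational inequalities this is false (Example 2), and Theorem 2 takes its place.

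For the convection-diffusion problems of Subsection 4.2, the results justify the expectation in [13] that boundary layers build up gradually and that standard finite elements suffice. In the situation of Theorem 5(ii), the energy of the iterates grows linearly, at a rate given by the outflow of $(u^*)^2$, while the root mean square error in $L^2$ has the exact order $N^{-1/4}$.

All convergence statements are statements in the mean. Example 1 shows that this is unavoidable in the abstract setting. We have not decided whether the iterates themselves converge for the scalar convection-diffusion problem with $\epsilon=0$. The case $\kappa=0$, which [13] admits for fixed diffusion, and non-quadratic regularizing functionals are not treated here.
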